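\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\def\bE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\bJ{\mathbb{J}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cU{\mathcal{U}}
\def\be{\mathbf{e}}
\def\dd{\,{\rm d}}

\begin{document}
\begin{frontmatter}

\title{The critical discount for a bounded feedback gain in the control of stochastic Volterra equations with completely monotone kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the discounted control of a parabolic stochastic Volterra equation in a Hilbert space. The kernel $a$ is completely monotone with singularity index $\alpha(a)>1/2$, the coefficients are Lipschitz in the state, the cost is bounded, and a bounded control acts through an additive, possibly degenerate, noise. Optimal feedbacks are built from the derivative of the value function along the noise. Let $\lambda$ be the discount, suppose that perturbations of the state grow at most like $e^{\mu t}$, and put $b=\lambda/\mu$. We prove that this derivative exists and is bounded for all such problems if and only if
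\[
\int_1^\infty s^{-(1+b)/2}\,(s\hat a(s))^{-b}\dd s<\infty .
\]
The critical discount is therefore $\mu/(1+2\alpha(a))$, although the full gradient can fail to exist as soon as $\lambda\le\mu$. When the integral diverges, we give a counterexample with smooth coefficients and scalar noise. Strictly below the critical discount we give a finite dimensional one, with $C^1$ coefficients, in which the derivative does not exist at the zero history.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the controlled equation
\begin{equation}\label{eq:V}
\begin{cases}
\frac{\rm d}{{\rm d}t}\int_{-\infty}^t a(t-s)u(s)\dd s=Au(t)+f(u(t))\\
\hspace{3.2cm}+\,g\,[\,r(u(t),\gamma(t))+\dot W(t)\,],& t>0,\\
u(t)=u_0(t),& t\le 0,
\end{cases}
\end{equation}
in a Hilbert space $H$, and with the cost
\begin{equation}\label{eq:cost}
\bJ=\bE\int_0^\infty e^{-\lambda t}\ell(u(t),\gamma(t))\dd t .
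\end{equation}
The kernel $a$ is completely monotone and singular at $0$, $A$ generates an analytic semigroup, and $f$ is Lipschitz. The operator $g$ is Hilbert--Schmidt and may be arbitrarily degenerate. The functions $r$ and $\ell$ are bounded, and Lipschitz in $u$. The strength of the singularity is measured by
\[
\Phi(s)=s\hat a(s),\qquad
\alpha=\alpha(a)=\sup\Big\{\rho:\ \int_1^\infty \frac{s^{\rho-1}}{\Phi(s)}\dd s<\infty\Big\},
\]
where $\hat a$ is the Laplace transform of $a$. We assume $\alpha>1/2$.

Mastrogiacomo \cite{M} lifts \eqref{eq:V} to an evolution equation with generator $B$ and unbounded noise coefficient $(I-B)Pg$. If $v$ is the value function, the optimal control at the state $x$ minimizes $\ell(u,\gamma)+\langle z,r(u,\gamma)\rangle$ with
\[
z=\nabla v(x)(I-B)Pg .
\]
We call this derivative of $v$ along the noise the \emph{gain}. For differentiable coefficients, \cite[Theorem 7.3 and Corollary 7.5]{M} state that $\nabla v$ and the gain are bounded, whatever the discount $\lambda>0$. (We always refer to the 2014 arXiv text.) The argument rests on a bound for the derivative of the flow that is uniform in time \cite[Proposition 6.1]{M}. Such a bound requires a stability condition, whereas $f$ may have any Lipschitz constant. In general perturbations grow like $e^{\mu t}$ for some $\mu>0$, which we call a growth rate (Definition \ref{def:growth}). An elementary example without noise shows that $v$ need not be differentiable if $\lambda\le\mu$ (Remark \ref{rem:full}).

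That example says nothing about the gain, which is the only derivative that the feedback uses. Our purpose is to determine exactly for which discounts the gain survives. Set
\begin{equation}\label{eq:test}
\cI(b)=\int_1^\infty s^{-(1+b)/2}\,\Phi(s)^{-b}\dd s .
\end{equation}
For every kernel as above and all $\lambda,\mu>0$ we prove the following.
\begin{enumerate}
\item If $\cI(\lambda/\mu)<\infty$, every problem with growth rate $\mu$ has a bounded and uniformly continuous gain. The value function is then the unique mild solution of the Hamilton--Jacobi--Bellman (HJB) equation in a class of H\"older functions, and the feedback law characterizes the optimal controls (Theorems \ref{thm:gain}, \ref{thm:HJB} and \ref{thm:syn}).
\item If $\cI(\lambda/\mu)=\infty$, some problem with growth rate $\mu$ has no bounded gain. It has $H=\ell^2$, scalar noise, quadratic control cost and $C^\infty$ coefficients with bounded derivatives (Theorem \ref{thm:nec}).
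\item If $\lambda<\mu/(1+2\alpha)$, there is a finite dimensional problem with $C^1$ coefficients and growth rate $\mu$ whose gain does not exist at $u_0=0$ (Theorem \ref{thm:fin}). So in this range it does not help to let the gain grow with the state.
\end{enumerate}
The integral $\cI(b)$ converges for $b>1/(1+2\alpha)$ and diverges for $b<1/(1+2\alpha)$. For $a(t)=e^{-t}t^{-\alpha}$, $1/2<\alpha<1$, a bounded gain is guaranteed if and only if
\[
\lambda>\frac{\mu}{1+2\alpha}.
\]
At equality the index alone does not decide: if $\Phi(s)\asymp s^\alpha(\log s)^p$ at infinity, the condition is $p>1+2\alpha$. The result can also be read in terms of the coefficients. Suppose that $\|e^{tA}\|\le e^{-\omega t}$ with $\omega>0$, and that $f$ has Lipschitz constant $L$. Then the gain is bounded if
\[
L<\omega+\Phi\big((1+2\alpha)\lambda\big),
\]
and it can fail to exist for every larger value of $L$ than the right-hand side.

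Let us compare with earlier work. For degenerate equations without memory, Fuhrman and Tessitore \cite{FT04} obtain a differentiable value function for large discounts, and Hu and Tessitore \cite{HT} for all discounts under dissipativity. Equation \eqref{eq:V} is treated on a finite horizon in \cite{BCM,CM}. In \cite{FT04,HT,CM,M} the gain is derived from the full gradient, which is not available for $\lambda\le\mu$. The generalized gradients of \cite{FT05} need a locally Lipschitz value function, and the directional differentiability theorem of \cite{FFR} needs semiconvexity. Partial smoothing gives derivatives in the control directions only; see \cite{GM}, \cite{BG,BF} for stationary equations, and \cite{BdF} for completely monotone kernels on a finite horizon. These works concern linear state equations under a range condition. Fontana \cite{F} solves finite horizon Volterra problems by a backward stochastic differential equation (BSDE), without a lift and without expressing the control through a gain. We are not aware of an earlier result that identifies the critical discount for the gain.

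The exponent has a simple origin. Change the noise on $[0,t]$ by a Cameron--Martin vector of norm one that has no net effect. The nonlinearity can keep a record of this change, of size $\sqrt t/\Phi(1/t)\approx t^{\alpha+1/2}$. The value function is H\"older continuous with exponent $b=\lambda/\mu$, so the time scale $t$ contributes about $t^{-1/2}t^{b(\alpha+1/2)}$ to the gain. Summing over dyadic scales gives \eqref{eq:test}, and our examples realize these contributions. The balance between a Gaussian weight and a small error is in the spirit of \cite{FP,DR}, and the summation is Campanato's classical argument. For $\alpha=1$ one meets the exponent $1/3$ of the Kolmogorov scaling, which also governs weak uniqueness in \cite{CdR}. The finite dimensional example uses a thin set modelled on Lebesgue's thorn.

Section \ref{sec:not} contains the assumptions, and Section \ref{sec:anal} the estimates on the kernel. Sections \ref{sec:forw} and \ref{sec:back} treat the forward and the backward equation and construct the gain. Section \ref{sec:HJB} deals with the HJB equation and the feedback. The two examples occupy Sections \ref{sec:nec} and \ref{sec:fin}.

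\section{Notations and main assumptions}\label{sec:not}

The spaces $H$ and $\Xi$ are real separable Hilbert spaces, and the control set $\cU$ is a separable metric space. We write $W$ for a cylindrical Wiener process on $\Xi$, $(\cF_t)$ for its augmented filtration, and $*$ for convolution on $[0,\infty)$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. The following is in force throughout.

\begin{hypothesis}\label{hp}
\begin{enumerate}
\item The kernel $a$ is completely monotone and locally integrable, $a(0+)=\infty$, and $\alpha>1/2$.
\item $A$ generates an analytic semigroup with $\|e^{tA}\|\le Me^{-\omega t}$, $\omega>0$.
\item $f:H\to H$ has Lipschitz constant $L$, and $g:\Xi\to H$ is Hilbert--Schmidt.
\item $r:H\times\cU\to\Xi$ and $\ell:H\times\cU\to\R$ are bounded and continuous. They are Lipschitz in $u$, uniformly in $\gamma$.
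\end{enumerate}
\end{hypothesis}

The sign of $\omega$ is no restriction, because a multiple of the identity can be moved from $A$ to $f$. The Hamiltonian
\[
\psi(u,z)=\inf_{\gamma\in\cU}\{\ell(u,\gamma)+\langle z,r(u,\gamma)\rangle\}
\]
is bounded at $z=0$ and is Lipschitz in $z$ with constant $\sup|r|$. Moreover
\begin{equation}\label{eq:psi}
|\psi(u,z)-\psi(u',z)|\le C(1+|z|)\,(|u-u'|\wedge1).
\end{equation}
We denote by $\Gamma(u,z)$ the set of minimizers, which may be empty.

\section{The analytical setting}\label{sec:anal}

If $\nu$ is the Bernstein measure of $a$, then
\[
\Phi(s)=\int_{[0,\infty)}\frac{s}{s+\kappa}\,\nu({\rm d}\kappa).
\]
Thus $\Phi$ is a complete Bernstein function. It is strictly increasing and concave, and $\Phi(\infty)=a(0+)=\infty$. We use two facts from \cite[Chapters 5 and 7]{SSV}. First, the reciprocal of an unbounded complete Bernstein function is the Laplace transform of a completely monotone function. Second, for $\sigma\ge0$ there is a sub-probability measure $\pi_\sigma$ on $[0,\infty)$ with Laplace transform $e^{-\sigma\Phi}$.

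Let $k$ be the completely monotone function with $\hat k=1/(\Phi+\omega)$, and let $K(t)=\int_0^tk$. Note that $\int_0^\infty k\le 1/\omega$ and $k'<0$.

\begin{lem}\label{lem:k}
\begin{enumerate}
\item $K(t)\asymp1/\Phi(1/t)$ for $0<t\le1$.
\item The function $t^{1-\rho}k(t)$ is bounded on $(0,1]$ if $\rho<\alpha$, and unbounded if $\rho>\alpha$. In particular $k\in L^2(0,\infty)$.
\item $\cI(b)$ is finite if and only if
\begin{equation}\label{eq:series}
\sum_{j\ge0}2^{j(1-b)/2}K(2^{-j})^b<\infty .
\end{equation}
This holds for $b>1/(1+2\alpha)$ and fails for $0<b<1/(1+2\alpha)$.
\item For $\mu>0$ there is a locally integrable $R$ with $\hat R=1/(\Phi-\Phi(\mu))$ on $(\mu,\infty)$. It satisfies $R(t)\ge ce^{\mu t}$ for $t>0$ and $R(t)\le Ce^{\mu t}$ for $t\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Clearly $K(t)\le e\,\hat k(1/t)$. Since $K$ is concave,
\[
\hat k(1/t)=\int_0^\infty e^{-\sigma}K(\sigma t)\dd\sigma\le 2K(t),
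\]
and (1) follows. Because $\Phi$ is monotone, $\alpha$ is the supremum of those $\rho$ for which $\Phi(s)\ge cs^\rho$ on $[1,\infty)$. By (1), this last condition means $K(t)\le Ct^\rho$ on $(0,1]$. Together with $tk(t)\le K(t)$ this gives (2).

The equivalence in (3) is a dyadic decomposition of the integral. The series converges if $K(t)\le Ct^\rho$ with $b(1+2\rho)>1$. If it converges, its terms are bounded, and then $\alpha\ge(1-b)/(2b)$. This proves (3).

Finally,
\[
\Phi(\mu+s)-\Phi(\mu)=\int\frac{\kappa}{\mu+\kappa}\,\frac{s}{s+\mu+\kappa}\,\nu({\rm d}\kappa)
\]
is an unbounded complete Bernstein function of $s$. Hence $e^{-\mu t}R(t)$ is completely monotone. Its limit at infinity is $1/\Phi'(\mu)>0$, which gives (4).
\end{proof}

The construction of the resolvent in the next lemma is classical; see \cite{Pr}. What we need from it is the cancellation estimate \eqref{eq:cancel}.

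\begin{lem}\label{lem:S}
There is a smooth function $S:(0,\infty)\to L(H)$ with Laplace transform $(\Phi(s)-A)^{-1}$, and $\|S(t)\|\le Mk(t)$. If $0<t\le1$ and $w\in L^2(0,t)$ satisfies $\|w\|_{L^2}=1$ and $\int_0^tw(s)\dd s=\int_0^tsw(s)\dd s=0$, then
\begin{equation}\label{eq:cancel}
\int_0^\infty\|(S*w)(s)\|\dd s\le C\sqrt t\,K(t).
\end{equation}
\end{lem}

\begin{proof}
There is $\vartheta\in(\pi/2,\pi)$ such that $\|(z-A)^{-1}\|\le C/(1+|z|)$ on $\Sigma=\{|\arg z|\le\vartheta\}$. For $z\in\Sigma$, the number $z/(z+\kappa)$ has argument between $0$ and $\arg z$, and modulus at least $|z|/(|z|+\kappa)$. Hence $\Phi(z)\in\Sigma$ and $|\Phi(z)|\ge\cos(\vartheta/2)\Phi(|z|)$. By Cauchy's theorem,
\[
S(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{zt}(\Phi(z)-A)^{-1}\dd z
\]
has the required transform. Since $(\Phi(s)-A)^{-1}=\int_0^\infty e^{-\sigma\Phi(s)}e^{\sigma A}\dd\sigma$, uniqueness of Laplace transforms gives, in the weak sense,
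\[
S(t)\dd t=\int_0^\infty e^{\sigma A}\pi_\sigma({\rm d}t)\dd\sigma,\qquad
k(t)\dd t=\int_0^\infty e^{-\omega\sigma}\pi_\sigma({\rm d}t)\dd\sigma .
\]
Therefore $\|S\|\le Mk$.

By concavity $\Phi(x)\ge(1\wedge xt)\Phi(1/t)$. So for $s\ge t$,
\[
\|S''(s)\|\le C\int_0^\infty\frac{e^{-cxs}x^2}{\Phi(x)}\dd x
\le\frac{C}{\Phi(1/t)}\Big(\frac1{s^3}+\frac1{ts^2}\Big)\le\frac{CK(t)}{ts^2}.
\]
We have $\|w\|_{L^1}\le\sqrt t$. The interval $(0,2t)$ thus contributes at most $M\sqrt tK(2t)\le2M\sqrt tK(t)$ to \eqref{eq:cancel}. For $s\ge2t$, Taylor's formula and the two vanishing moments give $\|(S*w)(s)\|\le Ct^{3/2}K(t)s^{-2}$. Integration over $(2t,\infty)$ completes the proof.
\end{proof}

We understand \eqref{eq:V} in the mild form
\begin{equation}\label{eq:mild}
u=\xi+S*\big(f(u)+g\,r(u,\gamma)\big)+W_S,\qquad W_S(t)=\int_0^tS(t-s)g\dd W(s).
\end{equation}
Here $\xi$ is the free evolution of the history, that is,
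\[
\xi=S*F_0,\qquad F_0(t)=-\int_{-\infty}^0a'(t-s)u_0(s)\dd s .
\]
If $u_0$ is bounded and decays exponentially at $-\infty$, then $\xi$ belongs to
\[
\cE=L^1(0,\infty;H),
\]
whose norm we denote by $\|\cdot\|$. In the spirit of \cite{VZ}, we take the curve $\xi\in\cE$ as the state. An impulse $\be\in\Xi$ of the noise adds to it the curve $Sg\be\in\cE$.

\begin{defn}
A function $V:\cE\to\R$ has the gain $\nabla^gV(\xi)\in\Xi$ at $\xi$ if
\[
\lim_{h\to0}\frac{V(\xi+hSg\be)-V(\xi)}h=\langle\nabla^gV(\xi),\be\rangle\qquad\text{for all }\be\in\Xi .
\]
\end{defn}

\begin{rem}\label{rem:dict}
In the setting of \cite[Section 3]{M} the states belong to an interpolation space $X_\eta$, and $u=Jx$. The operator $P$ maps $H$ into $X_\theta$, where $\theta-\eta>1/2$, and $S(t)=Je^{tB}(I-B)P$. The state $x$ corresponds to the curve $\xi=Je^{\cdot B}x$. When $e^{tB}$ is exponentially stable, as it is there, this map is bounded from $X_{\theta-1}$ to $\cE$, and it sends $(I-B)Pg\be$ to $Sg\be$. So $\nabla^gv$ is the expression $\nabla v\,(I-B)Pg$ of \cite{M}, and a continuous gain on $\cE$ is continuous on $X_\eta$. We use this dictionary only to interpret the results.
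\end{rem}

\section{The forward equation}\label{sec:forw}

For a locally integrable $\xi$, consider the deterministic equation
\begin{equation}\label{eq:det}
u=\xi+S*f(u).
\end{equation}
Suppose that $\Phi(\mu)+\omega>ML$. For every $T$, the right side is then a contraction of $L^1(0,T;H)$ with the weight $e^{-\mu t}$, of ratio $ML/(\Phi(\mu)+\omega)$. Hence \eqref{eq:det} has a unique solution, and every such $\mu$ is a growth rate in the following sense.

\begin{defn}\label{def:growth}
A number $\mu>0$ is a growth rate if there is $C$ such that any two solutions of \eqref{eq:det}, with data $\xi$ and $\xi'$, satisfy
\begin{equation}\label{eq:growth}
\int_0^T|u-u'|\dd s\le Ce^{\mu T}\int_0^T|\xi-\xi'|\dd s,\qquad T>0 .
\end{equation}
\end{defn}

From now on $\mu$ denotes a growth rate. As $k\in L^2$, the process $W_S$ has locally square integrable paths, and the same contraction argument solves \eqref{eq:mild} path by path. The \emph{forward equation} is the uncontrolled equation $u=\xi+S*f(u)+W_S$ with $\xi\in\cE$. Its state at time $t$ is the curve
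\begin{equation}\label{eq:state}
\xi_t(s)=\xi(t+s)+\int_0^tS(t+s-\sigma)\big[f(u(\sigma))\dd\sigma+g\dd W(\sigma)\big],\qquad s>0 .
\end{equation}
Since $k$ decreases, the stochastic integral has $L^2(\Omega)$ norm at most $C\sqrt t\,k(s)$. So $\xi_t\in L^2(\Omega;\cE)$. By dominated convergence $t\mapsto\xi_t$ is continuous in this space, and we take a progressively measurable version. The process $u(t+\cdot)$ solves the forward equation with datum $\xi_t$ and noise $W(t+\cdot)-W(t)$, and its states are $\xi_{t+\cdot}$. We call this the flow property.

\begin{lem}\label{lem:forw}
Let $0<t\le1$. The constants below do not depend on the data $\xi,\xi'$.
\begin{enumerate}
\item Let $\xi'_t$ be the state for the datum $\xi'$ and the noise $W'$, which is a cylindrical Wiener process or zero. Then $\|\xi_t-\xi_t'\|\le C\|\Theta\|$, where
\[
\Theta(s)=\xi(s)-\xi'(s)+\int_0^{t\wedge s}S(s-\sigma)g\dd(W-W')(\sigma).
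\]
\item The deterministic state $\bar\xi_t$ for the datum $\xi$ and zero noise satisfies $\bE\|\xi_t-\bar\xi_t\|^2\le Ct$.
\item Fix $\be\in\Xi$ and $h\in[0,1]$, and replace $W(s)$ by $W(s)+s\be/t$. Then the state at time $ht$ tends to $\xi+hSg\be$ in probability as $t\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:growth} we have $\int_0^t|u-u'|\le C\int_0^t|\Theta|$. By \eqref{eq:state},
\[
\|\xi_t-\xi'_t\|\le\int_t^\infty|\Theta|+C\int_0^t|u-u'| .
\]
This proves (1). For $\xi'=\xi$ and $W'=0$, the $L^2(\Omega)$ norm of $\Theta(s)$ is at most $C$ if $s\le t$, and at most $C\sqrt t\,k(s-t)$ if $s>t$. Minkowski's inequality gives (2).

In (3) the new term in \eqref{eq:state} is $t^{-1}\int_0^{ht}S(\sigma+\cdot)g\be\dd\sigma$. Translations are continuous in $\cE$, so this term tends to $hSg\be$, and $\xi(ht+\cdot)$ tends to $\xi$. The stochastic integral is $O(\sqrt t)$. The term containing $f$ has norm at most $C\int_0^t(1+|u|)$. It tends to zero, because comparison with the solution $\bar u$ of \eqref{eq:det} gives $\int_0^t|u-\bar u|\le C\int_0^t|W_S|+CK(t)|\be|$.
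\end{proof}

\section{The backward equation on an infinite horizon}\label{sec:back}

Let $u$ solve the forward equation, and consider
\begin{equation}\label{eq:BSDE}
{\rm d}Y(t)=\big(\lambda Y(t)-\psi(u(t),Z(t))\big)\dd t+\langle Z(t),{\rm d}W(t)\rangle,\qquad t\ge0 .
\end{equation}
The random function $\psi(u(t),z)$ is progressively measurable, bounded at $z=0$ and uniformly Lipschitz in $z$. For such a driver and any $\lambda>0$, there is a unique solution with $Y$ continuous and bounded and $\bE\int_0^T|Z|^2<\infty$ for all $T$. It satisfies $|Y|\le\sup|\psi(\cdot,0)|/\lambda$. See \cite{BH,Ro}, and \cite{HT} for cylindrical noise. We set
\[
v(\xi)=Y(0).
\]

Let $(u',Y',Z')$ correspond to a second datum $\xi'$. Write
\[
\psi(u',Z')-\psi(u',Z)=\langle\beta,Z'-Z\rangle
\]
with a progressively measurable $\beta$ such that $|\beta|\le\sup|r|$. Let $\QQ$ be the probability on $\cF_T$ under which $W-\int_0^\cdot\beta$ is a Wiener process. It\^o's formula for $Y^2$ gives $\bE^\QQ\int_n^{n+1}|Z|^2\le C$ for $n+1\le T$, with $C$ independent of $n$, $T$ and the data. The same holds for $Z'$. It\^o's formula for $e^{-\lambda t}(Y'-Y)$ then gives
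\begin{equation}\label{eq:lin}
v(\xi')-v(\xi)=\bE^\QQ\int_0^Te^{-\lambda s}\big[\psi(u',Z)-\psi(u,Z)\big]\dd s+O(e^{-\lambda T}).
\end{equation}

\begin{lem}\label{lem:holder}
If $0<b<1/2$ and $b\le\lambda/\mu$, then $|v(\xi)-v(\xi')|\le C\|\xi-\xi'\|^b$. Moreover, $Y(t)=v(\xi_t)$ almost surely for every $t$.
\end{lem}

\begin{proof}
Put $\delta=\|\xi-\xi'\|$. By \eqref{eq:growth},
\[
\int_n^{n+1}(|u-u'|\wedge1)^2\dd s\le C(1\wedge e^{\mu n}\delta).
\]
Use \eqref{eq:psi} and the Cauchy--Schwarz inequality in \eqref{eq:lin}, and let $T\to\infty$. We obtain
\[
|v(\xi)-v(\xi')|\le C\sum_{n\ge0}e^{-b\mu n}(1\wedge e^{\mu n}\delta)^{1/2}\le C\delta^b .
\]
With conditional expectations, the same estimate holds for the system started at time $t$ from $\cF_t$-measurable data. For a simple datum, uniqueness shows that $Y(t)$ is the value of $v$ at that datum. The estimate extends this to all data, and the flow property gives $Y(t)=v(\xi_t)$.
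\end{proof}

The next result turns H\"older continuity into differentiability along the noise. We state it for a general function, since it will also give uniqueness for the HJB equation.

\begin{prop}\label{prop:key}
Let $0<b\le1$ with $\cI(b)<\infty$, and let $V:\cE\to\R$ be bounded and $b$-H\"older continuous. Suppose that for every $\xi\in\cE$
\begin{equation}\label{eq:ito}
V(\xi_t)=V(\xi)+\int_0^tD(s)\dd s+\int_0^t\langle Z(s),{\rm d}W(s)\rangle ,
\end{equation}
where $\bE\int_0^T|Z|^2<\infty$ for all $T$, and $|D|\le C_0(1+|Z|)$ with $C_0$ independent of $\xi$. Then $V$ has a bounded and uniformly continuous gain on $\cE$, and $Z(t)=\nabla^gV(\xi_t)$ holds ${\rm d}t\otimes\PP$-almost everywhere.
\end{prop}

\begin{proof}
All constants in the first two steps are independent of $\xi$.

\emph{First step: a rough estimate.} Let $\mathcal N_t^2=\bE\int_0^t|Z|^2$. By Lemma \ref{lem:forw}(2), the variance of $V(\xi_t)$ is at most $Ct^b$. Subtracting expectations in \eqref{eq:ito}, we get
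\[
\mathcal N_t\le Ct^{b/2}+C_0(t+\sqrt t\,\mathcal N_t).
\]
For small $t$ this yields $\mathcal N_t\le Ct^{b/2}$, and therefore
\begin{equation}\label{eq:D}
\Big\|\int_0^t|D|\dd s\Big\|_{L^2(\Omega)}\le Ct^{(1+b)/2}.
\end{equation}

\emph{Second step: convergence of averages.} Put $w_t(s)=t^{-1}(4-6s/t)\mathbf 1_{(0,t)}(s)$. Then
\[
\int w_t\dd s=1,\qquad\int sw_t\dd s=0,\qquad\|w_t\|_{L^2}=2/\sqrt t .
\]
Write $W^\be=\langle W,\be\rangle$, and define $G_t:\cE\to\Xi$ by
\[
\langle G_t(\xi),\be\rangle=\bE\Big[V(\xi_t)\int_0^tw_t\dd W^\be\Big].
\]
For each $t\le1$ this function is bounded, and it is H\"older continuous by Lemma \ref{lem:forw}(1).

Let $|\be|=1$. Write $w_t-w_{t/2}=c_0t^{-1/2}w$, where $\|w\|_{L^2}=1$ and $c_0$ is an absolute constant. Let $N=\int_0^tw\dd W^\be$, a standard Gaussian variable. By \eqref{eq:ito},
\[
\langle G_t(\xi)-G_{t/2}(\xi),\be\rangle=\frac{c_0}{\sqrt t}\,\bE[V(\xi_t)N]+\bE\Big[\int_{t/2}^tD\dd s\int_0^{t/2}w_{t/2}\dd W^\be\Big].
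\]
The last term is $O(t^{b/2})$ by \eqref{eq:D}. To estimate the first one, reflect the noise:
\[
W'(s)=W(s)-2N\be\int_0^sw(\sigma)\dd\sigma .
\]
This transformation is induced by an orthogonal reflection of $L^2(0,\infty;\Xi)$. So $W'$ is a cylindrical Wiener process, and $\int_0^tw\dd W'^{\,\be}=-N$. If $\xi'_t$ is the state for the datum $\xi$ and the noise $W'$, then $(\xi_t',-N)$ has the law of $(\xi_t,N)$. The function $w$ has two vanishing moments. Hence Lemma \ref{lem:forw}(1) and \eqref{eq:cancel} give $\|\xi_t-\xi_t'\|\le C|N|\sqrt t\,K(t)$, and
\[
|\bE[V(\xi_t)N]|=\tfrac12\big|\bE[(V(\xi_t)-V(\xi'_t))N]\big|\le C\big(\sqrt t\,K(t)\big)^b .
\]
We have shown that, for small $t$,
\[
\sup_{\cE}|G_t-G_{t/2}|\le Ct^{(b-1)/2}K(t)^b+Ct^{b/2}.
\]
By \eqref{eq:series}, the sequence $G_{2^{-j}}$ converges uniformly. Its limit $\zeta:\cE\to\Xi$ is bounded and uniformly continuous.

\emph{Third step: identification of $Z$.} By the flow property and \eqref{eq:ito},
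\begin{align*}
\langle G_t(\xi_s),\be\rangle={}&\bE\Big[\int_s^{s+t}w_t(\sigma-s)\langle Z(\sigma),\be\rangle\dd\sigma\,\Big|\,\cF_s\Big]\\
&+\bE\Big[\int_s^{s+t}D\dd\sigma\int_s^{s+t}w_t(\sigma-s)\dd W^\be(\sigma)\,\Big|\,\cF_s\Big].
\end{align*}
Since $w_t$ is an approximate identity, the first term tends to $\langle Z(s),\be\rangle$ in $L^2((0,T)\times\Omega)$ as $t\to0$. By the conditional Cauchy--Schwarz inequality, the second term has second moment at most $4\bE\int_s^{s+t}D^2$. So it tends to zero in the same space. Hence $Z(s)=\zeta(\xi_s)$ almost everywhere. In particular $Z$ and $D$ are bounded.

\emph{Fourth step: identification of $\zeta$.} Let $\be\in\Xi$ be arbitrary. Let $\PP^t$ be the probability under which $W(s)-s\be/t$ is a Wiener process on $[0,t]$. Then \eqref{eq:ito} gives
\begin{equation}\label{eq:push}
\bE^tV(\xi_t)-V(\xi)=\frac1t\,\bE^t\int_0^t\langle Z(s),\be\rangle\dd s+O(t).
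\end{equation}
Insert $Z(s)=\zeta(\xi_s)$, put $s=ht$ and let $t\to0$. By Lemma \ref{lem:forw}(3),
\[
V(\xi+Sg\be)-V(\xi)=\int_0^1\langle\zeta(\xi+hSg\be),\be\rangle\dd h .
\]
As $\zeta$ is continuous, it is the gain of $V$.
\end{proof}

\begin{thm}\label{thm:gain}
Assume Hypothesis \ref{hp}, let $\mu$ be a growth rate, and suppose that $\cI(\lambda/\mu)<\infty$. Then $v$ has a bounded and uniformly continuous gain on $\cE$. The solution of \eqref{eq:BSDE} is $Y(t)=v(\xi_t)$, $Z(t)=\nabla^gv(\xi_t)$.
\end{thm}

\begin{proof}
If $\lambda/\mu<1/2$, take $b=\lambda/\mu$. Otherwise take $b$ strictly between $1/(1+2\alpha)$ and $1/2$, which is possible because $\alpha>1/2$. In both cases $\cI(b)<\infty$. By Lemma \ref{lem:holder}, Proposition \ref{prop:key} applies to $v$, with $D=\lambda Y-\psi(u,Z)$.
\end{proof}

\begin{rem}\label{rem:full}
The theorem covers discounts for which the full gradient need not exist. Take $H=\R$, $A=-\omega$, $f(u)=(\Phi(\mu)+\omega)u$, $g=0$ and $\ell=\tanh u$. Then $\mu$ is a growth rate by Lemma \ref{lem:k}(4). The history $he^{\mu t}$ gives the solution $he^{\mu t}$ and the value $\int_0^\infty e^{-\lambda t}\tanh(he^{\mu t})\dd t$. If $\lambda\le\mu$, this has infinite derivative at $h=0$.
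\end{rem}

\begin{rem}\label{rem:Z}
Formula \eqref{eq:push} holds for $V=v$ and any $\lambda>0$, provided that $Z$ is bounded near time $0$. Since $v$ is always continuous, we obtain for every $\delta>0$
\[
|v(\xi+Sg\be)-v(\xi)|\le|\be|\,\|Z\|_{L^\infty((0,\delta)\times\Omega)} .
\]
Thus the lower bounds of Sections \ref{sec:nec} and \ref{sec:fin} are also lower bounds for $Z$. They do not depend on the way in which the gain is defined.
\end{rem}

\section{The stationary HJB equation and the optimal feedback}\label{sec:HJB}

In view of Remark \ref{rem:full}, the G\^ateaux differentiability required in \cite[Definition 8.1]{M} has to be given up. We replace it by H\"older continuity.

\begin{defn}
A bounded function $V:\cE\to\R$ is a mild solution of the HJB equation if
\begin{enumerate}
\item $V$ is $b$-H\"older continuous for some $b\in(0,1]$ with $\cI(b)<\infty$;
\item $V$ has a bounded and continuous gain;
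\item for all $\xi\in\cE$ and $T>0$, along the forward equation,
\[
V(\xi)=e^{-\lambda T}\bE V(\xi_T)+\bE\int_0^Te^{-\lambda s}\psi\big(u(s),\nabla^gV(\xi_s)\big)\dd s .
\]
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:HJB}
Under the assumptions of Theorem \ref{thm:gain}, $v$ is the unique mild solution.
\end{thm}

\begin{proof}
The first two properties of $v$ have been proved. The third follows from It\^o's formula for $e^{-\lambda t}Y(t)$.

Let $V$ be a mild solution. By the flow property,
\[
e^{-\lambda t}V(\xi_t)+\int_0^te^{-\lambda s}\psi\big(u(s),\nabla^gV(\xi_s)\big)\dd s
\]
is a bounded martingale. The representation theorem and It\^o's formula give \eqref{eq:ito} with the bounded drift $D(s)=\lambda V(\xi_s)-\psi(u(s),\nabla^gV(\xi_s))$. By Proposition \ref{prop:key}, the integrand of the martingale part is $\nabla^gV(\xi_s)$. So a continuous version of $V(\xi_t)$ is a bounded solution of \eqref{eq:BSDE}, and $V=v$.
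\end{proof}

We use the weak formulation. An admissible control system consists of a filtered probability space, a cylindrical Wiener process $W$ and a predictable $\cU$-valued process $\gamma$. Its trajectory $u$ solves \eqref{eq:mild}. Its state $\xi_t$ is given by \eqref{eq:state} with $W$ replaced by $\tilde W=W+\int_0^\cdot r(u,\gamma)\dd s$.

\begin{thm}\label{thm:syn}
Under Hypothesis \ref{hp}, for every $\lambda>0$, $v(\xi)$ is the infimum of \eqref{eq:cost} over all admissible control systems. Under the assumptions of Theorem \ref{thm:gain}, a system is optimal if and only if
\[
\gamma(t)\in\Gamma\big(u(t),\nabla^gv(\xi_t)\big)\qquad{\rm d}t\otimes\PP\text{-almost everywhere}.
\]
If $\Gamma$ has a Borel selection, such a system exists.
\end{thm}

\begin{proof}
The argument is the usual one \cite{FT04,HT}. On each bounded interval, $\tilde W$ is a Wiener process under an equivalent probability, and $u$ solves the forward equation driven by $\tilde W$. Let $(Y,Z)$ be the solution of \eqref{eq:BSDE}, as a functional of $\tilde W$. It\^o's formula for $e^{-\lambda t}Y(t)$ under $\PP$ gives
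\[
\bJ=v(\xi)+\bE\int_0^\infty e^{-\lambda t}\big[\ell(u,\gamma)+\langle Z,r(u,\gamma)\rangle-\psi(u,Z)\big]\dd t .
\]
The bracket is nonnegative, and it vanishes exactly when $\gamma\in\Gamma(u,Z)$.

Since $\cU$ is separable, for each $\varepsilon>0$ there is a Borel function $\gamma_\varepsilon(u,z)$ that attains the infimum in $\psi$ up to $\varepsilon$. Solve the forward and backward equations on the canonical space, set $\gamma=\gamma_\varepsilon(u,Z)$, and introduce the bounded drift $r(u,\gamma)$ by Girsanov's theorem. This gives a system with $\bJ\le v(\xi)+\varepsilon/\lambda$. A Borel selection of $\Gamma$ allows $\varepsilon=0$. Finally, Theorem \ref{thm:gain} identifies $Z$.
\end{proof}

\section{Necessity of the integral test}\label{sec:nec}

Our two examples share the following structure. Fix $\lambda,\mu>0$, and put $b=\lambda/\mu$ and $m=\Phi(\mu)+\omega$. We take $A=-\omega I$, so that $S=kI$. The space $\Xi$ is finite dimensional, $\cU$ is its closed unit ball, and
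\begin{equation}\label{eq:model}
r(u,\gamma)=\gamma,\qquad\ell(u,\gamma)=\ell_0(u)+\tfrac12|\gamma|^2 .
\end{equation}
Then $\psi(u,z)=\ell_0(u)+\psi_0(z)$ with $\psi_0\in C^1$. The unique minimizer is the projection of $-z$ on $\cU$.

The drift is triangular. We have $u=(u_1,y)$ and $f(u)=(f_1,\,my+F(u_1))$, where $f_1$ is constant and $F$ is Lipschitz. Writing $\xi=(\xi_1,\xi_2)$, the solution of \eqref{eq:det} is
\[
u_1=\xi_1+Kf_1,\qquad y=\xi_2+R*\big(m\xi_2+F(u_1)\big).
\]
By Lemma \ref{lem:k}(4), $\int_0^TR\le Ce^{\mu T}$. Hence $\mu$ is a growth rate. Also $L\le m+\operatorname{Lip}F$.

Let $W_k(t)=\int_0^tk(t-s)\dd W(s)$. Since $k$ decreases,
\[
\int_0^\infty(k(s)-k(s+t))^2\dd s\le\int_0^\infty\big(k(s)^2-k(s+t)^2\big)\dd s=\int_0^tk^2 .
\]
So $\bE|W_k(s+t)-W_k(s)|^2\le C\int_0^tk^2$. By Lemma \ref{lem:k}(2) and Kolmogorov's criterion, the paths of $W_k$ are locally H\"older continuous of every order less than $\alpha-1/2$.

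\begin{lem}\label{lem:comp}
Assume \eqref{eq:model}, and let $u,u'$ solve the forward equation with data $\xi,\xi'$. Suppose that
\[
\ell_0(u'(s))-\ell_0(u(s))\ge\sum_i\mathbf 1_{\Omega_i}\Lambda_i(s),
\]
for finitely many deterministic functions $\Lambda_i\ge0$ and events $\Omega_i\in\cF_1$ with $\PP(\Omega_i)\ge1/2$. Then
\[
v(\xi')-v(\xi)\ge\frac1{4e}\sum_i\int_0^\infty e^{-\lambda s}\Lambda_i(s)\dd s .
\]
\end{lem}

\begin{proof}
In \eqref{eq:lin} the bracket equals $\ell_0(u')-\ell_0(u)$, and $|\beta|\le1$. On $\cF_1$ we therefore have $\bE^\QQ[({\rm d}\PP/{\rm d}\QQ)^2]\le e$. The Cauchy--Schwarz inequality gives $\QQ(\Omega_i)\ge\PP(\Omega_i)^2/e$. Now let $T\to\infty$.
\end{proof}

\begin{thm}\label{thm:nec}
Let $a$ satisfy Hypothesis \ref{hp}(1), suppose that $\cI(\lambda/\mu)=\infty$, and let $\varepsilon>0$. There is a problem of the form above, with $H=\ell^2$ and $\Xi=\R$, such that:
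\begin{enumerate}
\item $\ell_0$ is bounded, and $f,\ell_0$ are $C^\infty$ with bounded derivatives of every positive order;
\item $\mu$ is a growth rate, and $L\le\Phi(\mu)+\omega+2\varepsilon$;
\item there are states $\xi^n$ with
\[
\lim_{n\to\infty}\ \liminf_{h\downarrow0}\ \frac{v(\xi^n+hSg)-v(\xi^n)}h=\infty .
\]
Each $\xi^n$ comes from a continuous, compactly supported history that is smooth near $0$.
\end{enumerate}
\end{thm}

\begin{proof}
The system records the noise on each of many time scales in a separate coordinate. It amplifies these records at the rate $\mu$, and the cost reads each of them when it has reached size one.

\emph{First step: choice of the scales.} Fix $\rho\in(1/2,\alpha)$. Since $\cI(b)=\infty$, we have $b\le1/(1+2\alpha)$, so that
\[
\varkappa:=\tfrac12-b\big(\rho+\tfrac12\big)>0 .
\]
Put
\[
t_j=2^{-j},\qquad d_j=t_j^{1-\rho}k(t_j),\qquad\Delta_j=t_j^{3/2}k(t_j)=t_j^{\rho+1/2}d_j .
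\]
By Lemma \ref{lem:k}(2), $d_j\to0$. Let $d_j^*=\max_{i\ge j}d_i$, and call $j$ \emph{good} if $d_j=d_j^*$. As $k$ decreases,
\begin{equation}\label{eq:good}
K(t_j)\le\sum_{i>j}t_i^\rho d_i\le Ct_j^\rho d_j^*,\qquad
\int_0^{t_j}k^2\le\sum_{i>j}t_i^{2\rho-1}d_i^2\le Ct_j^{2\rho-1}(d_j^*)^2 .
\end{equation}
The series \eqref{eq:series} diverges, so the first inequality gives $\sum_j2^{j\varkappa}(d_j^*)^b=\infty$. If $i$ is the first good index with $i\ge j$, then $d_j^*=d_i$. Group the terms according to this $i$, and use $\sum_{j\le i}2^{j\varkappa}\le C2^{i\varkappa}$. We obtain
\[
\sum_{j\text{ good}}t_j^{-1/2}\Delta_j^b=\sum_{j\text{ good}}2^{j\varkappa}d_j^b=\infty .
\]
Set $T_j=\mu^{-1}\log(1/\Delta_j)$ and $\delta=\mu^{-1}\log2$. If $i>j$ are both good, then $\Delta_i\le\Delta_j/2$. So the intervals $(T_j,T_j+\delta)$, for good $j$, are disjoint. For each $n\ge1$ choose a finite set $\cJ_n$ of good indices with $T_j\ge2$ and
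\begin{equation}\label{eq:Jn}
\sum_{j\in\cJ_n}t_j^{-1/2}\Delta_j^b\ge8^n .
\end{equation}

\emph{Second step: a clock.} Extend $k$ by zero to the negative axis, and let $\varpi=k*\mathbf 1_{[-2,-1]}$ on the whole line. This function solves
\[
\frac{\rm d}{{\rm d}t}\int_{-\infty}^ta(t-s)\varpi(s)\dd s=-\omega\varpi+\mathbf 1_{[-2,-1]} .
\]
Hence its restriction $\varpi(s)=\int_1^2k(s+\sigma)\dd\sigma$ to $s>0$ is the free evolution of its restriction to $s\le0$. That history is continuous, compactly supported and smooth near $0$. Moreover $\varpi$ is a decreasing diffeomorphism from $(0,\infty)$ onto $(0,\varpi(0))$.

Choose smooth functions $\varphi_j,\tilde\varphi_j$ with values in $[0,1]$, compactly supported in $(t_j/2,t_j)$ and $(T_j,T_j+\delta)$ respectively, such that $\int\varphi_j\ge t_j/4$ and $\int\tilde\varphi_j\ge\delta/2$. For $j\in\cJ_n$ set
\[
\chi_{nj}(\tau)=\varphi_j\big(\varpi^{-1}(\tau/N_n)\big),\qquad
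\tilde\chi_{nj}(\tau)=\tilde\varphi_j\big(\varpi^{-1}(\tau/N_n)\big),
\]
extended by zero to $\tau\in\R$. We take $N_n$ so large that the derivatives of orders $1,\dots,n$ of these finitely many functions are bounded by $1$.

\emph{Third step: the coefficients.} Let $H$ be the Hilbert sum of the Euclidean spaces $H_n$ with coordinates $(p_n,\tau_n,(y_{nj})_{j\in\cJ_n})$. Let $g\in H$ have $p_n$-coordinate $2^{-n}$, and all other coordinates zero. The $p_n$- and $\tau_n$-components of $f$ vanish, and its $y_{nj}$-component is
\[
my_{nj}+\varepsilon\chi_{nj}(\tau_n)\tanh p_n .
\]
The running cost is
\[
\ell_0(u)=\sum_n2^{-n}\sum_{j\in\cJ_n}\tilde\chi_{nj}(\tau_n)\tanh y_{nj}.
\]
For fixed $n$ the functions $\chi_{nj}$ have disjoint supports, and so have the $\tilde\chi_{nj}$. Therefore the blocks of $f$, and the inner sums in $\ell_0$, have derivatives of any given positive order bounded uniformly in $n$. The blocks of $f$ vanish at $0$. Properties (1) and (2) follow.

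\emph{Fourth step: the lower bound.} Let $\xi^n$ have $\tau_n$-coordinate $N_n\varpi$, and all other coordinates zero. Start the forward equation from $\xi^n+hSg$ with $h\ge0$. All the other clocks stay at $0$, so only the $n$-th block contributes to $\ell_0$. In that block $\tilde\chi_{nj}(\tau_n(s))=\tilde\varphi_j(s)$, and
\[
y^h_{nj}(s)=\varepsilon\int_0^sR(s-\sigma)\varphi_j(\sigma)\tanh\big(2^{-n}(W_k(\sigma)+hk(\sigma))\big)\dd\sigma .
\]
This is nondecreasing in $h$ for every path of the noise.

For good $j$, the second inequality in \eqref{eq:good} gives $\bE\int_0^{t_j}|W_k|\le C\Delta_j$. So there is $C_1$, independent of $j$, such that the event
\[
\Omega_j=\Big\{\int_0^{t_j}|W_k|\dd\sigma\le C_1\Delta_j,\ \ \sup_{[0,1]}|W_k|\le C_1\Big\}
\]
has probability at least $1/2$. Let $h$ be so small that $hk(t_j/2)\le1$ and $hK(1)\le\Delta_j$ for all $j\in\cJ_n$. The constants below do not depend on $n$, $j$ or $h$.

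Let $s\in(T_j,T_j+\delta)$. Then $e^{-\lambda s}\asymp\Delta_j^b$, and $R(s-\sigma)\asymp1/\Delta_j$ for $0\le\sigma\le1$. On $\Omega_j$ it follows that $|y_{nj}^0(s)|+|y_{nj}^h(s)|\le C$ and
\[
y^h_{nj}(s)-y^0_{nj}(s)\ge c\,2^{-n}h\,\frac{t_jk(t_j)}{\Delta_j}=c\,2^{-n}h\,t_j^{-1/2}.
\]
The increment of $\tanh y_{nj}(s)$ obeys the same lower bound, with a smaller $c$. Lemma \ref{lem:comp} and \eqref{eq:Jn} now give
\[
v(\xi^n+hSg)-v(\xi^n)\ge c\,4^{-n}h\sum_{j\in\cJ_n}t_j^{-1/2}\Delta_j^b\ge c\,2^nh .\qedhere
\]
\end{proof}

Theorems \ref{thm:gain} and \ref{thm:nec} together prove the equivalence stated in the abstract.

\section{A finite dimensional example}\label{sec:fin}

The states $\xi^n$ above are large. Strictly below the critical discount, the gain can break down at the zero history, and in finite dimension.

\begin{thm}\label{thm:fin}
Let $a$ satisfy Hypothesis \ref{hp}(1), and let $0<\lambda<\mu/(1+2\alpha)$ and $0<\kappa_0<1/2$. There is a problem of the form described in Section \ref{sec:nec} with the following properties. The space $H$ is finite dimensional, and $f,\ell_0$ are $C^1$ and Lipschitz, with $\ell_0$ bounded. The number $\mu$ is a growth rate, and $L$ exceeds $\Phi(\mu)+\omega$ by as little as we please. There are a unit vector $\be\in\Xi$ and sequences $t_n\downarrow0$ and $0<h_n\le t_n^{\kappa_0}$ such that
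\begin{equation}\label{eq:blow}
\inf_{0\le\sigma\le t_n}\ \frac{v\big(h_nS(\sigma+\cdot)g\be\big)-v(0)}{h_n}\longrightarrow\infty .
\end{equation}
In particular, $v$ has no gain at $\xi=0$.
\end{thm}

\begin{proof}
For small $\varepsilon>0$ put
\[
\rho_0=\alpha-\tfrac12-\varepsilon,\qquad
\kappa_1=\frac{\rho_0}{1+\varepsilon}+1-\alpha-\varepsilon,\qquad
\kappa_2=1+\rho_0\,\frac{1+2\varepsilon}{1+\varepsilon}.
\]
As $\varepsilon\to0$, we have $\kappa_1\to1/2$ and $\kappa_2\to\alpha+1/2$. Since $b(\alpha+1/2)<1/2$, we can fix $\varepsilon\in(0,1)$ with $\rho_0>0$ and $\kappa_1>\max(\kappa_0,b\kappa_2)$. Then fix an integer $d>3/(\varepsilon\rho_0)$.

\emph{First step: the coefficients.} Let $u=(p,q,\tau,y)\in\R\times\R^d\times\R\times\R$. Let $g$ be the inclusion of $\Xi=\R^{1+d}$ as the coordinates $(p,q)$, and let $\be$ be the direction of $p$. Choose smooth functions $\chi_0,\chi_1,\chi_2$ with values in $[0,1]$ as follows:
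\begin{itemize}
\item $\chi_0=1$ on $(-\infty,K(1/2)]$ and $\chi_0=0$ on $[K(1),\infty)$;
\item $\chi_1$ is nondecreasing, $\chi_1=0$ on $(-\infty,1/2]$ and $\chi_1=1$ on $[1,\infty)$;
\item $\chi_2(q)=1$ for $|q|\le1$ and $\chi_2(q)=0$ for $|q|\ge2$.
\end{itemize}
For a large integer $j_0\ge2$ set
\begin{gather*}
F_*(p,q)=\sum_{j\ge j_0}2^{-j(1+2\varepsilon)}\chi_1(2^jp)\,\chi_2(2^{j(1+\varepsilon)}q),\\
f(u)=\big(0,\,0,\,1,\,my+\chi_0(\tau)F_*(p,q)\big),\qquad\ell_0(u)=\tanh y .
\end{gather*}
The $j$-th term has $C^1$ norm at most $C2^{-j\varepsilon}$. So $F_*$ is $C^1$, and its $C^1$ norm is small when $j_0$ is large. It is nonnegative and nondecreasing in $p$. For $\xi=0$ the forward equation gives $(p,q)=W_k$ and $\tau=K$. Thus the coupling is fully active up to time $1/2$, and it vanishes after time $1$.

\emph{Second step: the unperturbed path avoids $\{F_*>0\}$.} Let $[W_k]$ be the H\"older seminorm of order $\rho_0$ on $[0,1]$, and let
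\[
\Omega_0=\big\{[W_k]\le2^{j_0},\ \ F_*(W_k(s))=0\text{ for all }s\le1\big\}.
\]
We claim that $\PP(\Omega_0)\ge1/2$ for large $j_0$. Suppose that $[W_k]\le2^{j_0}$ and that the $j$-th term of $F_*$ is positive at $W_k(s)$ for some $s\le1$. Take a grid in $(0,1]$ with at most $2^{1+3j/\rho_0}$ points, which is $2^{-3j/\rho_0}$-dense in $[0,1]$. At a grid point $s'$ nearest to $s$ we have $|W_k(s')-W_k(s)|\le2^{-2j}$. Hence $p(s')\ge2^{-j-2}$ and $|q(s')|\le3\cdot2^{-j(1+\varepsilon)}$, so that
\[
|q(s')|\le12\cdot2^{-j\varepsilon}|p(s')| .
\]
The vector $W_k(s')$ is a nondegenerate isotropic Gaussian. So this inequality has probability at most $C2^{-j\varepsilon d}$, whatever the variance. Therefore
\[
1-\PP(\Omega_0)\le\PP([W_k]>2^{j_0})+C\sum_{j\ge j_0}2^{j(3/\rho_0-\varepsilon d)},
\]
which tends to $0$ as $j_0\to\infty$. We fix $j_0$ accordingly. On $\Omega_0$ we have $y\equiv0$.

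\emph{Third step: a small impulse reaches $\{F_*>0\}$.} By Lemma \ref{lem:k}(2), there are arbitrarily small $t$ with $k(2t)\ge t^{\alpha-1+\varepsilon}$. For such a $t$, let $j$ be the largest integer with $2^{-j(1+\varepsilon)}\ge2^{j_0}t^{\rho_0}$. If $t$ is small, then $j\ge j_0$. Put
\[
h=\frac{2^{1-j}}{k(2t)},\qquad\Delta=t\,2^{-j(1+2\varepsilon)} .
\]
Since $2^{-j}\asymp t^{\rho_0/(1+\varepsilon)}$, we have $h\le Ct^{\kappa_1}$ and $\Delta\ge ct^{\kappa_2}$.

Let $u'$ solve the forward equation with datum $\xi'=hS(\sigma+\cdot)g\be$, where $0\le\sigma\le t$. Then $q'=q$, $\tau'=\tau$ and $p'=p+hk(\sigma+\cdot)\ge p$. So $y'\ge y$ on every path. On $\Omega_0$ and for $s\le t$ we have $|W_k(s)|\le2^{-j(1+\varepsilon)}$ and $hk(\sigma+s)\ge2^{1-j}$. Hence $p'(s)\ge2^{-j}$, and
\[
F_*(p'(s),q(s))\ge2^{-j(1+2\varepsilon)},\qquad 0<s\le t .
\]
By Lemma \ref{lem:k}(4), it follows that $y'(s)\ge c\Delta e^{\mu s}$ on $\Omega_0$ for $s\ge1$. Lemma \ref{lem:comp} gives
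\[
v(\xi')-v(0)\ge\frac1{4e}\int_1^\infty e^{-\lambda s}\tanh(c\Delta e^{\mu s})\dd s\ge c\Delta^b\ge c\,h\,t^{b\kappa_2-\kappa_1}.
\]
The last exponent is negative, and $h\le t^{\kappa_0}$ for small $t$. This proves \eqref{eq:blow}. The choice $\sigma=0$ shows that there is no gain at $\xi=0$.
\end{proof}

\begin{rem}
The example is available for every kernel admitted in \cite{M}. It has a $C^1$ drift, a $C^1$ Hamiltonian and a unique, continuous minimizer. With the notation of Remark \ref{rem:dict}, choose $\kappa_0$ between $1+\eta-\theta$ and $1/2$, and let
\[
x_n=h_ne^{t_nB}(I-B)Pg\be .
\]
Then $\|x_n\|_{X_\eta}\le Ch_nt_n^{\theta-1-\eta}\to0$ and $\|x_n\|_{X_{\theta-1}}\le Ch_n$. By \eqref{eq:blow} with $\sigma=t_n$, and by the mean value theorem, the estimate for $\nabla v\,(I-B)^{1-\theta}$ in \cite[Corollary 7.5]{M} fails in every neighbourhood of $0$ in $X_\eta$. By Remark \ref{rem:Z}, the process $Z$ for the zero history is essentially unbounded on every initial time interval.
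\end{rem}

\end{document}
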